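# Large-Sample Comparison of Categorical Variables by Nominal Association Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** One explanatory variable dominates another under an association measure if its association with the response is at least as large for every marginal distribution of the response. We determine, up to an error $O(\sqrt{n\log n})$, how many replicates of one variable are dominated by $n$ replicates of the other. This is done for the association matrix, the association vector, the Goodman–Kruskal $\tau$ and mutual information, for any number of categories and any pattern of zero cells. Each rate is an explicit infimum of ratios of Rényi-type divergences. In particular, we solve the large-sample comparison problem for the less noisy and more capable orders of Körner and Marton. The matrix and the vector define different orders, yet they always have the same rate. All additive measures that respect these orders are also characterized.

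## 1. INTRODUCTION

Diagnostic tests, survey items and credit indicators are often used in several populations. The conditional distribution of such a variable $X$ given a nominal response $Y$ may be stable, while the prevalences of the categories of $Y$ vary widely. A comparison of two variables should then hold for every marginal distribution of $Y$. Since measurements can be repeated, one also wants to know how many replicates of one variable are worth one replicate of the other.

Goodman and Kruskal (1954) measured association by the accuracy of proportional prediction. Huang, Shi and Wang (2011) refined their $\tau$ to an association vector and an association matrix. They showed that the induced equivalence relations form a hierarchy, which collapses for a binary response. This leaves open how much each level adds when explanatory variables are to be ranked.

The question belongs to the comparison of experiments. Dominance of association matrices at every marginal is the *less noisy* order of Körner and Marton (1977); see van Dijk (1997) and Makur and Polyanskiy (2018). Dominance of mutual information is their *more capable* order. Both are weaker than the order of Blackwell (1951).

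The large-sample problem has been studied for Blackwell's order. Mu, Pomatto, Strack and Tamuz (2021) solved it for generic experiments with two states, using Rényi divergences of all orders. Farooq, Fritz, Haapasalo and Tomamichel (2024) treated any number of states with a common support, and Verhagen, Tomamichel and Haapasalo (2025) treated certain patterns of zeros. At one fixed marginal, large-sample comparisons are governed by Chernoff information (Kanaya and Han (1995), Moscarini and Smith (2002)), but the required sample size then depends on the marginal. We know of no earlier large-sample characterization of either order of Körner and Marton, even for two states.

We determine the rates for both orders, and for the association vector and $\tau$. Let $W_s$ and $V_s$ be the distributions of two explanatory variables given $Y=s$. For positive tables, $n$ replicates of the first variable dominate $(R-o(1))n$ replicates of the second, and never more than $Rn$, where
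$$R=\inf_\alpha\frac{\log\sum_x\prod_sW_s(x)^{\alpha_s}}{\log\sum_x\prod_sV_s(x)^{\alpha_s}} .$$
The measure enters only through the range of $\alpha$, from which the vertices of the probability simplex are omitted.

| Measure | Range of $\alpha$ |
|---|---|
| mutual information | the edges of the simplex |
| Goodman–Kruskal $\tau$ | the edges, extended at each end by their own length |
| association vector or matrix | the edges, and the reflection of the simplex through each vertex |

Thus the hierarchy collapses at its top in large samples. Whenever the association vectors are ordered, a vanishing fraction of additional replicates orders the whole matrices. The step from the vector to $\tau$ does not collapse. The rate for $\tau$ depends only on pairs of response categories, while the rate for the vector does not.

Section 2 defines the orders and gives a structure theorem for the association matrix of a replicated variable. The rates are stated in Section 3. Section 4 treats equal sample sizes, and Section 5 additive measures. Examples and remarks follow in Sections 6 and 7. The proofs are in the Appendix.

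## 2. Association Matrix of a Replicated Variable

Let $Y$ take values in $[m]=\{1,\dots,m\}$, $m\ge2$, with marginal $p$, where all $p_s>0$. An explanatory variable $X$ with finitely many categories is described by its *channel* $W$, whose rows are $W_s(x)=P(X=x\mid Y=s)$. Categories of $X$ that never occur are deleted. We write $P_s$, $E_s$ and $\mathrm{Var}_s$ for probability, mean and variance given $Y=s$. The channel $W\otimes V$ has rows $W_s\otimes V_s$, and $W^n$ describes $n$ replicates that are independent given $Y$.

Put
$$G_{st}=\sum_x\frac{W_s(x)W_t(x)}{\sum_up_uW_u(x)},\qquad \gamma^{st}=p_tG_{st},\qquad \Gamma_{st}=p_s\gamma^{st}.$$
Here $\gamma$ is the association matrix. Its symmetric form $\Gamma_{st}=E[P(Y=s|X)P(Y=t|X)]$ has row sums $p_s$. The association vector $\Theta=(\theta^s)$ and the Goodman–Kruskal measure are
$$\theta^s=\frac{\gamma^{ss}-p_s}{1-p_s},\qquad \tau=\frac{\operatorname{tr}\Gamma-\sum_sp_s^2}{1-\sum_sp_s^2}.$$
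Mutual information is denoted by $I$. A superscript indicates the channel when necessary.

**Definition 2.1.** We write

1. $W\succeq_\gamma V$ if $\Gamma^W-\Gamma^V$ is positive semidefinite for every $p$;
2. $W\succeq_\Theta V$ if $\Theta^W\ge\Theta^V$ componentwise for every $p$;
3. $W\succeq_\tau V$ if $\tau^W\ge\tau^V$ for every $p$;
4. $W\succeq_I V$ if $I^W(Y;X)\ge I^V(Y;X)$ for every $p$.

The first relation implies the second, and the second implies the third. The second is equivalent to dominance in all the weighted measures of Huang, Shi and Wang (2011). All four hold if $W$ dominates $V$ in Blackwell's sense, that is, if $V$ is obtained from $W$ by randomizing the output.

For $v\in\mathbb R^m$, let
$$N(v)=\inf\Big\{\sum_sp_s\mathrm{Var}_s\,g:\ E_sg=v_s\text{ for all }s\Big\},\qquad\inf\emptyset=\infty .$$
This is the least average variance of an unbiased estimator $g(X)$ of $v_Y$. If $\gamma$ is invertible, then $N(v)=v^T\mathrm{diag}(p)(\gamma^{-1}-\mathrm{Id})v$.

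**Theorem 2.2.** *The following are equivalent.*

(i) *$W\succeq_\gamma V$.*

(ii) *$W$ is less noisy than $V$: $I^W(U;X)\ge I^V(U;X)$ for every joint law of $(U,Y)$, where $U\to Y\to X$ is a Markov chain.*

(iii) *$N^W(v)\le N^V(v)$ for all $p$ and $v$.*

(iv) *For each statistic of $V$ there is a statistic of $W$ that has the same mean and no larger variance in every category of $Y$.*

The equivalence of (i) and (ii) is due to van Dijk (1997) and Makur and Polyanskiy (2018). The rest is the classical duality of unbiased estimation (cf. Barankin (1949)), and we claim no novelty for it.

Now consider the channel $W^n$, and put $a_s(x)=p_sW_s^n(x)$. Let $\hat y(x)$ be the smallest index maximizing $a_s(x)$, so that $\hat y$ is the optimal prediction of $Y$. Let $\mu(s)$ be a most probable value of $\hat y$ under $P_s$. Define
$$\omega_{st}=\sum_x\min\{a_s(x),a_t(x)\},\qquad \Omega(v)=\sum_{s<t}\omega_{st}(v_s-v_t)^2,$$
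$$Q(v)=\Omega(v)+\sum_s\frac{(v_s-v_{\mu(s)})^2}{G_{ss}} .$$

**Theorem 2.3.** *There is a constant $C$, depending only on $W$, such that for $n\ge C$ and all $p$ and $v$ the channel $W^n$ satisfies*
$$Q(v)\le Cn^2N(v).$$
*If the rows of $W$ are distinct, then also $N(v)\le Cn^2Q(v)$.*

The weights in $Q$ involve only pairwise overlaps and the diagonal of the association matrix. The bounds hold however small some of the $p_s$ are.

## 3. Divergences and Exchange Rates

**Definition 3.1.** Let $s\in[m]$, and let $\beta$ be a probability vector on $[m]\setminus\{s\}$. On the support of $W_s$ put
$$\Lambda(x)=\sum_{t:\beta_t>0}\beta_t\log\frac{W_s(x)}{W_t(x)}\in(-\infty,\infty].$$
Define
$$D_{s,\beta,r}(W)=\frac1r\log E_se^{r\Lambda}\quad(r\neq0),\qquad D_{s,\beta,0}(W)=E_s\Lambda .$$
With $e_t$ denoting a unit vector, define the index sets
$$K_I=\{(s,e_t,r):t\neq s,\ -\tfrac12\le r\le0\},\qquad K_\tau=\{(s,e_t,r):t\ne s,\ -\tfrac12\le r\le1\},$$
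$$K_\gamma=K_\Theta=K_I\cup\{(s,\beta,r):0\le r\le1\}.$$

The index $(s,\beta,r)$ corresponds to the exponent vector $e_s+r(e_s-\beta)$ of the Introduction. For $\beta=e_t$ we obtain the Rényi divergence of order $1+r$ between $W_s$ and $W_t$. The divergences indexed by $K_\gamma$ take values in $[0,\infty]$, are nondecreasing in $r$, and are additive under $\otimes$.

**Theorem 3.2.** *Let $*$ be any of $\gamma,\Theta,\tau,I$.*

(i) *If $W^n\succeq_*V^k$, then $nD_\alpha(W)\ge kD_\alpha(V)$ for all $\alpha\in K_*$.*

(ii) *Suppose that the rows of $W$ are distinct, that $0<\rho<\infty$, and that $D_\alpha(W)\ge\rho D_\alpha(V)$ for all $\alpha\in K_*$. Then there is a constant $C$ such that*
$$W^n\succeq_*V^k\qquad\text{whenever } n\ge2,\quad 1\le k\le\rho n-C\sqrt{n\log n}.$$

The exchange rate is therefore
$$R_*(W,V)=\inf_{\alpha\in K_*}\frac{D_\alpha(W)}{D_\alpha(V)},$$
where a ratio with infinite numerator or zero denominator is read as $\infty$. In particular,
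$$R_\gamma=R_\Theta\le R_\tau\le R_I .$$

**Remark 3.3.**

(1) Distinct rows are no restriction for $\gamma$, $\Theta$ and $I$. If $W_s=W_t$, the hypothesis forces $V_s=V_t$, and merging the two categories does not affect these three orders.

(2) A wiretap channel has secrecy capacity zero exactly when the eavesdropper's channel is less noisy than the receiver's (Csiszár and Körner (1978)). Suppose the eavesdropper observes each input $n$ times through $W$, and the receiver $k$ times through $V$. Then $R_\gamma(W,V)$ is the limiting value of $k/n$ at which secret communication becomes possible.

## 4. Hierarchy of Orders Induced by Association Measures

By Theorem 3.2, $W\succeq_\Theta V$ implies that $n+O(\sqrt{n\log n})$ replicates of $W$ are less noisy than $n$ replicates of $V$. Generically, no additional replicates are needed. Call a channel *positive* if all its entries are positive.

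**Theorem 4.1.** *Let $W$ and $V$ be positive, with $\chi^2(W_s\|W_t)\ne\chi^2(V_s\|V_t)$ for all $s\ne t$. The following are equivalent.*

(i) *$W^n\succeq_\Theta V^n$ for some $n$.*

(ii) *$W^n\succeq_\gamma V^n$ for all large $n$.*

(iii) *$W\otimes U\succeq_\gamma V\otimes U$ for some positive channel $U$.*

(iv) *$D_\alpha(W)>D_\alpha(V)$ for all $\alpha\in K_\gamma$.*

For a binary response, the orders $\succeq_\gamma$, $\succeq_\Theta$ and $\succeq_\tau$ coincide, and ties can be settled as well. Put $M_W(\lambda)=\sum_xW_1(x)^\lambda W_2(x)^{1-\lambda}$.

**Theorem 4.2.** *Let $m=2$, and let $W$ and $V$ be positive and not Blackwell equivalent. Let $j_-$ be the largest integer $\le-1$, and $j_+$ the smallest integer $\ge2$, at which $M_W\neq M_V$. The following are equivalent.*

(i) *$W^n\succeq_\gamma V^n$ for some $n$.*

(ii) *$W^n\succeq_\gamma V^n$ for all large $n$.*

(iii) *With removable singularities filled in,*
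$$\frac{M_V(\lambda)-M_W(\lambda)}{\sin\pi\lambda}>0\qquad\text{for } j_-<\lambda<j_+ .$$

Thus, if the Rényi divergences of order 2 are tied, the dominant variable must have the *smaller* divergences of orders between 2 and 3.

## 5. Additive Association Measures

A real function $\Phi$ on positive channels with $m$ rows is *additive* if $\Phi(W\otimes V)=\Phi(W)+\Phi(V)$. It *respects* $\succeq_*$ if $W\succeq_*V$ implies $\Phi(W)\ge\Phi(V)$. Such a function scores a set of conditionally independent features by adding their individual scores.

**Theorem 5.1.** *Let $*$ be any of $\gamma,\Theta,\tau,I$. Then $\Phi$ is additive and respects $\succeq_*$ if and only if*
$$\Phi(W)=\int_{K_*}D_\alpha(W)\,d\nu(\alpha)$$
*for a finite positive measure $\nu$. In particular, an additive measure respects the association matrix if and only if it respects the association vector.*

## 6. EXAMPLES

**Example 6.1.** The vector and matrix orders differ for a single observation. Let $m=4$. Let $W_s$ be uniform on $\{s,s+1\}$ modulo 4, and let $V_s=\frac14e_s+\frac3{16}(1,1,1,1)$. Write $W_p=\sum_up_uW_u$, so that $G_{ss}=1+\chi^2(W_s\|W_p)$. We have
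$$\chi^2(W_s\|W_p)\ge\|W_s-W_p\|_1^2\ge(1-p_s)^2,\qquad \chi^2(V_s\|V_p)\le\tfrac13\|e_s-p\|_2^2\le\tfrac23(1-p_s)^2 .$$
Hence $W\succeq_\Theta V$. For $z=(1,-1,1,-1)$, however, $z^TG^Wz=0<z^TG^Vz$.

**Example 6.2.** The rate for $\tau$ can exceed the rate for the vector. Let
$$W=\frac1{10}\begin{pmatrix}1&1&4&4\\1&4&1&4\\1&4&4&1\end{pmatrix},\qquad V=\frac1{10}\begin{pmatrix}4&4&1&1\\4&1&4&1\\4&1&1&4\end{pmatrix}.$$
Any two rows of $W$ agree with the same rows of $V$ up to a permutation of columns, so $R_\tau=R_I=1$. The exponent vector $(2,-\frac12,-\frac12)$ gives $R_\Theta\le\log1.725/\log2.1<0.74$.

**Example 6.3.** Let $W$ and $V$ be symmetric binary tests with accuracies $0.9$ and $0.6$. A test with accuracy $(1+\tanh\phi)/2$ has
$$\log M(\lambda)=\int_1^{2\lambda-1}\phi\tanh(\phi x)\,dx .$$
For $\phi>\phi'>0$, the quotient $\tanh\phi x/\tanh\phi'x$ decreases in $x>0$. The ratio of the Rényi divergences therefore decreases in the order $\lambda\ge\frac12$, and
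$$R_I=\frac{4\log9}{\log1.5}\approx21.68,\qquad R_\gamma=R_\tau=\frac{\log(73/9)}{\log(7/6)}\approx13.58 .$$
The rate in Blackwell's order is at most $\log9/\log1.5\approx5.42$, since randomization cannot increase the largest likelihood ratio.

## 7. CONCLUDING REMARKS

In large samples, the association vector ranks explanatory variables at the same rate as the full association matrix. The Goodman–Kruskal $\tau$ drops the conditions that involve three or more response categories. Mutual information also drops the Rényi orders between 1 and 2.

We do not claim that the error term $\sqrt{n\log n}$ is optimal. Dominance at exactly equal sample sizes in the boundary case $R_\gamma=1$ is settled here only for the positive channels covered by Theorems 4.1 and 4.2.

## APPENDIX

**Proof of Theorem 2.2.** We prove that (i), (iii) and (iv) are equivalent. Maximizing over each value $g(x)$ separately gives
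$$z^TGz=\max_g\Big\{2\sum_sz_sE_sg-\sum_sp_sE_sg^2\Big\}=\max_v\Big\{2z^Tv-\sum_sp_sv_s^2-N(v)\Big\}.$$
The function $N$ is a nonnegative quadratic form on a subspace and is infinite elsewhere. Convex duality thus shows that (i) and (iii) are equivalent. Clearly (iv) implies (iii).

Assume (iii), and let $g$ be a statistic of $V$ with means $v$. Consider the vectors that are componentwise at least $(\mathrm{Var}_sf)_s$ for some statistic $f$ of $W$ with means $v$. They form a nonempty closed convex subset of the nonnegative orthant. If $(\mathrm{Var}_sg)_s$ lay outside this set, a nonnegative weight vector would separate it strictly. So would a nearby positive vector, contradicting (iii). $\square$

**Proof of Theorem 2.3.** Let $q$ be the number of columns of $W$ and $\kappa$ its smallest positive entry. Constants $C$ depend only on $W$. Fix $s$, and let
$$T=T_s=\{u:\operatorname{supp}W_s\subseteq\operatorname{supp}W_u\}.$$
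For a set $A$ containing $s$, put
$$G_{s,A}=G^{(n)}_{s,A}=\sum_{x:\,W_s^n(x)>0}\frac{W_s^n(x)^2}{\sum_{u\in A}a_u(x)} .$$
This quantity decreases with $A$, is at most $1/p_s$, and equals $G_{ss}$ for $A=[m]$.

(1) *Removing categories outside $T$.* Summing over one coordinate gives
$$G^{(n)}_{s,A\cap T}\le\kappa^{-1}G^{(n-1)}_{s,A\cap T}.\tag{A.1}$$
Let $\sigma$ be a word of length $q$ whose set of letters is $\operatorname{supp}W_s$. It has probability zero under every $u\notin T$. Keeping only the words that begin with $\sigma$, we obtain
$$G^{(n)}_{s,A}\ge\kappa^{2q}G^{(n-q)}_{s,A\cap T}\ge\kappa^{3q}G^{(n)}_{s,A\cap T}.\tag{A.2}$$
If $u\notin T$, then $P_s(\hat y=u)\le(1-\kappa)^n$. Hence $\mu(s)\in T$ for large $n$.

(2) *The bias of the optimal prediction.* Put $b_s=v_s-E_sv_{\hat y}$. We claim that
$$\big(b_s-(v_s-v_{\mu(s)})\big)^2\le Cn^2G_{ss}\,\Omega(v).\tag{A.3}$$
Let $\tilde y(x)$ be the smallest index maximizing $a_u(x)$ over $u\in T$. Then $P_s(\tilde y=\mu(s))\ge1/m$. For $t\in T$ and $u\ne t$, let
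$$B_{tu}=\{x:W_s^n(x)>0,\ \tilde y(x)=t,\ a_u(x)\ge\kappa^2a_t(x)\}.$$
By the Cauchy–Schwarz inequality and (A.2),
$$P_s(B_{tu})^2\le G_{s,T}\sum_{x\in B_{tu}}m\,a_t(x)\le CG_{ss}\,\omega_{tu}.$$
So $J=\sum_{t,u}|v_t-v_u|P_s(B_{tu})$ satisfies $J^2\le CG_{ss}\Omega(v)$.

Let $x$ be in the support of $W_s^n$, with $\tilde y(x)=t$. If $\hat y(x)=u\neq t$, then $x\in B_{tu}$. Therefore $E_s|v_{\hat y}-v_{\tilde y}|\le J$. Next, suppose that $x'$ lies in the same support, differs from $x$ in one coordinate, and has $\tilde y(x')=u\ne t$. Then
$$a_u(x)\ge\kappa a_u(x')\ge\kappa a_t(x')\ge\kappa^2a_t(x),$$
so again $x\in B_{tu}$.

Now draw $x$ and $x'$ independently from $W_s^n$, and change $x$ into $x'$ one coordinate at a time. Every intermediate word has law $W_s^n$. Hence
$$\tfrac1mE_s|v_{\tilde y}-v_{\mu(s)}|\le E|v_{\tilde y(x)}-v_{\tilde y(x')}|\le nJ .$$
Thus $E_s|v_{\hat y}-v_{\mu(s)}|\le(1+mn)J$, which proves (A.3).

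(3) *Lower bound on $N$.* Let $g$ have means $v$, and put $\mathcal N=\sum_t\sum_xa_t(x)(g(x)-v_t)^2$. The pointwise inequality
$$\min(a_t,a_u)(v_t-v_u)^2\le2a_t(g-v_t)^2+2a_u(g-v_u)^2$$
gives $\Omega(v)\le C\mathcal N$. Also $b_s=E_s(g-v_{\hat y})$, so
$$b_s^2\le G_{ss}\sum_xm\,a_{\hat y}(g-v_{\hat y})^2\le mG_{ss}\mathcal N .$$
Together with (A.3), this gives $Q(v)\le Cn^2\mathcal N$.

(4) *Upper bound on $N$.* Since the rows are distinct, for each $t\ne s$ there is a function $f_t$ of one letter with $E_sf_t=1$ and $E_tf_t=0$. Put $j=q+m-1$. Define a function $f$ of the first $j$ letters as follows. Take the indicator that the first $q$ letters spell $\sigma$, divide it by $W_s^q(\sigma)$, and multiply by the functions $f_t$, each evaluated at a different one of the next $m-1$ letters. Then $|f|\le C$ and $E_tf=\mathbf 1\{t=s\}$, and $f$ vanishes almost surely under every $u\notin T$.

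On the last $n-j$ letters let $\psi=W_s^{n-j}/\sum_{u\in T}p_uW_u^{n-j}$, with $\psi=0$ where the numerator vanishes. Then
$$E_s\psi=\sum_{u\in T}p_uE_u\psi^2=G_{s,T}^{(n-j)}.$$
By (A.1), the function $\varphi_s=f\psi/E_s\psi$ satisfies
$$E_t\varphi_s=\mathbf 1\{t=s\},\qquad\sum_up_uE_u\varphi_s^2\le C/G_{s,T}^{(n-j)}\le C/G_{ss}.$$

The statistic $g=v_{\hat y}+\sum_sb_s\varphi_s$ has means $v$. Since $p_tP_t(\hat y=u)\le\omega_{tu}$ for $u\neq t$,
$$N(v)\le\sum_tp_tE_t(g-v_t)^2\le4\Omega(v)+C\sum_sb_s^2/G_{ss}.$$
By (A.3), this is at most $Cn^2Q(v)$. $\square$

**Proof of Theorem 3.2(i).** By additivity we may take $n=k=1$.

Suppose $W\succeq_\Theta V$. Fix $s$ and a probability vector $\xi$ on $[m]\setminus\{s\}$. Put $L_t=W_t/W_s$ and $Z=\sum_t\xi_tL_t$, and likewise for $V$. If $p_t/p_s=u\xi_t$, then $\gamma^{ss}=E_s(1+uZ)^{-1}$. By continuity, for every $\xi$ and $u>0$,
$$\Delta(u):=E_s^W\frac1{1+uZ}-E_s^V\frac1{1+uZ}\ge0.\tag{A.4}$$
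For $Z\ge0$ and suitable constants $c_r>0$,
$$Z^{-r}=c_r\int_0^\infty\frac{u^{r-1}\,du}{1+uZ}\quad(0<r<1),\qquad Z^{-r}=c_r\int_0^\infty\Big(1-\frac1{1+uZ}\Big)u^{r-1}du\quad(-1<r<0).\tag{A.5}$$
Also $u/(1+uZ)$ increases to $Z^{-1}$ as $u\to\infty$. Hence $E_s^WZ^{-r}\ge E_s^VZ^{-r}$ for $0<r\le1$, and the reverse inequality holds for $-1<r<0$.

Taking $\xi=e_t$ proves the claim for $r<0$. Letting $r\uparrow0$ and using linearity in $\beta$ proves it for $r=0$. For $r>0$, let $\xi$ have the Dirichlet distribution with parameters $r\beta_t$ on the support of $\beta$. The claim follows from the classical identity (Carlson (1977))
$$E_\xi\Big(\sum_t\xi_tL_t\Big)^{-r}=\prod_tL_t^{-r\beta_t},\tag{A.6}$$
which extends from positive to nonnegative $L_t$ by monotone convergence. This also covers $\succeq_\gamma$.

Suppose $W\succeq_\tau V$, and let $p$ tend to a marginal supported on $\{s,t\}$. There $\operatorname{tr}\Gamma=1-2p_s+2\Gamma_{ss}$. So (A.4) holds for $\xi=e_t$, which is all that $K_\tau$ requires.

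Suppose $W\succeq_IV$. Put $\phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. Comparing conditional entropies at marginals supported on $\{s,t\}$ gives
$$\sum_x\phi(W_s,uW_t)\le\sum_x\phi(V_s,uV_t)\qquad(u>0).$$
For $-1<r<0$, the integral $\int_0^\infty\phi(a,ub)u^{r-1}du$ is a finite positive constant times $a^{1+r}b^{-r}$. This proves the claim for $r<0$, and $r=0$ follows by a limit. $\square$

**Two lemmas for Theorem 3.2(ii).** The first is the standard method of types.

**Lemma A.1.** *Let $f_1,\dots,f_j$ be positive functions on a finite nonempty set $\mathcal X$, extended multiplicatively to $\mathcal X^n$. For positive $c_1,\dots,c_j$, put*
$$S=\sum_{x\in\mathcal X^n}\min_ic_if_i(x),\qquad S'=\min_\lambda\ \prod_ic_i^{\lambda_i}\Big(\sum_{y\in\mathcal X}\prod_if_i(y)^{\lambda_i}\Big)^n,$$
*where $\lambda$ ranges over probability vectors. Then $S\le S'\le Cn^CS$, with $C$ independent of $n$ and of the $c_i$.*

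*Proof.* A minimum is at most a geometric mean, so $S\le S'$. By the Gibbs variational formula and the minimax theorem,
$$\log S'=\max_\nu\min_i\{nH(\nu)+\log c_i+nE_\nu\log f_i\},$$
where $\nu$ ranges over distributions on $\mathcal X$ and $H$ is entropy. Round a maximizing $\nu$ to a distribution with denominator $n$. Each expression changes by $O(\log n)$, uniformly in the $c_i$. At least $(n+1)^{-|\mathcal X|}e^{nH(\nu)}$ words have the rounded distribution $\nu$ as their empirical distribution. Summing over these words gives the second inequality. $\square$

Assume now the hypothesis of Theorem 3.2(ii). Put
$$\eta=C_0\sqrt{(\log n)/n},\qquad k=\lfloor(1-\eta)\rho n\rfloor .$$
It suffices to treat this $k$ for all large $n$. Smaller $k$ follow by discarding observations, and the remaining $n$ are excluded by enlarging the constant in the theorem. We have
$$kD_\alpha(V)\le(1-\eta)nD_\alpha(W)\qquad(\alpha\in K_*).\tag{A.7}$$

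Until the end of the proof of Theorem 3.2, superscripts $W$ and $V$ refer to $W^n$ and $V^k$. We write $A\lesssim B$ if $A\le Cn^CB$, and $A\ll B$ if $A\lesssim e^{-c\eta^2n}B$. The positive constants $c,C$ depend only on $W,V,\rho$. At the end we choose $C_0$ so large that each relation $A\ll B$ used gives $A\le B/n$ for large $n$.

Let $d_{st}=D_{s,e_t,0}(W)$ be the Kullback–Leibler divergence. The sets $T_s$ refer to $W$, so $d_{st}<\infty$ exactly when $t\in T_s$. In that case (A.7) also gives $\operatorname{supp}V_s\subseteq\operatorname{supp}V_t$. Since the rows of $W$ are distinct, monotonicity in $r$ gives a constant $d_0>0$ with $D_\alpha(W)\ge d_0$ on $K_\gamma$. For $t\neq s$ put
$$w_{st}=p_t\exp\{-(1-\eta/2)nd_{st}\},$$
and say that $t$ *covers* $s$ if $w_{st}\ge p_s$.

The next lemma uses large deviations away from the mean and the law of large numbers near it. This division follows Aubrun and Nechita (2009) and Mu et al. (2021).

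**Lemma A.2.** *For large $n$, uniformly in $p$, the following hold.*

(a) *If neither of $s\neq t$ covers the other, then $\omega^W_{st}\ll\omega^V_{st}$.*

(b) *If $t$ covers $s$, then $G^V_{s,A}\ll G^W_{s,A}$, where $A=[m]$ when $*=\gamma$ and $A=\{s,t\}$ when $*=\tau$.*

(c) *If $\mu^W(s)=t\ne s$, then $t$ covers $s$ and $1/G^W_{ss}\le2m^2w_{st}$.*

(d) *If $t$ covers $s$, then $\omega^V_{st}\ge p_s/2$. If moreover $u=\mu^V(s)\ne t$, then $w_{st}\ll\omega^V_{ut}$.*

*By homogeneity, these statements hold for arbitrary positive weights $p$.*

*Proof.* By Hoeffding's lemma there is a constant $c_1>0$ such that $\varepsilon=c_1\eta$ satisfies
$$|D_{s,\beta,\pm\varepsilon}(W)-D_{s,\beta,0}(W)|\le\tfrac\eta4D_{s,\beta,0}(W)\tag{A.8}$$
whenever $\beta$ is supported on $T_s\setminus\{s\}$. Put $\ell_\beta=\sum_t\beta_t\log(p_t/p_s)$ and
$$F_W(\beta,r)=r\big(nD_{s,\beta,r}(W)-\ell_\beta\big),\qquad F_V(\beta,r)=r\big(kD_{s,\beta,r}(V)-\ell_\beta\big).$$

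(a) If $W_s$ and $W_t$ have disjoint supports, then $\omega_{st}^W=0$. Otherwise the supports of $V_s$ and $V_t$ also meet, by (A.7). Apply Lemma A.1 to each overlap on the common support. The weights $(1+r,-r)$ on $(s,t)$ give the expression $p_s\exp F(e_t,r)$. By continuity at the endpoints and symmetry in $s$ and $t$, it suffices to find, for each $r\in[-\frac12,0)$, an $r'\in[-\frac12,0)$ with
$$F_W(e_t,r')\le F_V(e_t,r)-c\eta^2n .$$

By (A.7), $F_V(e_t,r)-F_W(e_t,r)\ge\eta n|r|D_{s,e_t,r}(W)$. So $r'=r$ works if $|r|\ge\varepsilon$. It also works if $d_{st}=\infty$, because $|r|D_{s,e_t,r}(W)$ then has a positive limit as $r\uparrow0$.

In the remaining case, $y=\ell_{e_t}-(1-\eta/2)nd_{st}$ is negative, since $t$ does not cover $s$. By (A.7) and (A.8),
$$F_V(e_t,r)\ge|r|y\ge\varepsilon y,\qquad F_W(e_t,-\varepsilon)\le\varepsilon y-\varepsilon\eta nd_{st}/4 .$$
So $r'=-\varepsilon$ works.

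(b) Apply Lemma A.1 to the functions $W_s^2/W_u$ with constants $1/p_u$, for $u\in A\cap T_s$, and likewise for $V$. With (A.2), this gives
$$p_sG^V_{s,A}\le\exp\min F_V,\qquad \exp\min F_W\lesssim p_sG^W_{s,A}.$$
Both minima are over $0\le r\le1$ and $\beta$ supported on $(A\cap T_s)\setminus\{s\}$. By (A.7) and (A.8), every such $\beta$ satisfies
$$F_V(\beta,\varepsilon)\le\varepsilon\big((1-\tfrac34\eta)nD_{s,\beta,0}(W)-\ell_\beta\big).$$
Let $(\beta,r)$ minimize $F_W$, and put $y=nD_{s,\beta,0}(W)-\ell_\beta$, so that $F_W(\beta,r)\ge ry$. There are three cases.

- If $r\ge\varepsilon$, then $F_V(\beta,r)\le F_W(\beta,r)-\varepsilon\eta nd_0$.
- If $r<\varepsilon$ and $y\le0$, then $F_W(\beta,r)\ge\varepsilon y\ge F_V(\beta,\varepsilon)+\frac34\varepsilon\eta nd_0$.
- If $r<\varepsilon$ and $y>0$, then $F_W(\beta,r)\ge0$, whereas $F_V(e_t,\varepsilon)\le-\varepsilon\eta nd_0/4$ because $t$ covers $s$.

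In each case $\min F_V\le\min F_W-c\eta^2n$.

(c) We know that $t\in T_s$. Since $\eta\sqrt n\to\infty$, Chebyshev's inequality gives $p_tW_t^n\le w_{st}W_s^n$ with $P_s$-probability tending to one. With probability at least $1/(2m)$, this holds together with $\hat y=t$. At such a word, $a_s\le a_t$ gives $p_s\le w_{st}$, and $W_s^n/\sum_ua_u\ge1/(mw_{st})$. Taking the expectation under $P_s$ gives the bound on $G_{ss}^W$.

(d) By (A.7) and Chebyshev's inequality,
$$p_tV_t^k\ge e^{\eta nd_{st}/4}\,w_{st}V_s^k$$
with $V_s^k$-probability tending to one. This gives the first claim. With probability at least $1/(2m)$ the inequality holds together with $\hat y=u$, and then $p_uV_u^k\ge p_tV_t^k$. Hence $\omega_{ut}^V\ge e^{\eta nd_{st}/4}w_{st}/(2m)$. $\square$

**Proof of Theorem 3.2(ii) for the matrix and the vector.** It suffices to treat the matrix. Suppose $t$ covers $s$, and let $u=\mu^V(s)$. By Lemma A.2(b) and (d),
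$$\min\{w_{st},1/G^W_{ss}\}(v_s-v_t)^2\le\frac{2(v_s-v_u)^2}{G^W_{ss}}+2w_{st}(v_u-v_t)^2\ll Q^V(v).\tag{A.9}$$

We now bound each term of $Q^W(v)$. If neither of $s,t$ covers the other, Lemma A.2(a) applies to $\omega^W_{st}(v_s-v_t)^2$. If $t$ covers $s$, then
$$\omega_{st}^W\le p_s\le\min\{w_{st},1/G_{ss}^W\},$$
so (A.9) applies. Finally, if $t=\mu^W(s)\ne s$, then Lemma A.2(c) and (A.9) apply to $(v_s-v_t)^2/G_{ss}^W$.

Thus $Q^W\ll Q^V$, and Theorem 2.3 gives
$$N^W\lesssim Q^W\ll Q^V\lesssim N^V$$
uniformly in $p$ and $v$. Theorem 2.2 now gives $W^n\succeq_\gamma V^k$. $\square$

**Proof of Theorem 3.2(ii) for $\tau$.** Let $\mathcal H$ be the set of categories covered by some other category, and let $\mathcal U$ be its complement. For either channel put $a=\sum_sa_s$, so that $\Gamma_{st}=\sum_xa_sa_t/a$. Define
$$P=\sum_{s,t\in\mathcal U,\ s\ne t}\Gamma_{st},\qquad S=\sum_{s,t\in\mathcal H}\Gamma_{st}+\sum_{s\in\mathcal H}\Gamma_{ss}.$$
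Since $\Gamma$ has row sums $p_s$,
$$1-\operatorname{tr}\Gamma=2p(\mathcal H)+P-S .$$
We must therefore show that $P^W+S^V\le P^V+S^W$. This follows by adding the two estimates
$$P^W\ll P^V+S^V,\qquad S^V\ll P^W+S^W.\tag{A.10}$$

We first note that, for either channel and every $t\in\mathcal U$,
$$\sum_{x:\,\hat y(x)\ne t}a_t(x)\le m(P+S).\tag{A.11}$$
Indeed, if $\hat y(x)=u\neq t$, then $a_t\le ma_ta_u/a\le ma_u^2/a$. Use the first bound when $u\in\mathcal U$ and the second when $u\in\mathcal H$.

For distinct $s,t\in\mathcal U$, (A.11) gives $\omega_{st}\le2m(P+S)$. Also $\Gamma^W_{st}\le\omega^W_{st}\ll\omega^V_{st}$. This proves the first estimate in (A.10).

Since $\Gamma$ is positive semidefinite, $S\le(m+1)\sum_{s\in\mathcal H}\Gamma_{ss}$. It remains to show that $\Gamma_{ss}^V\ll P^W+S^W$ for each $s\in\mathcal H$. From now on $a_s$ and $\hat y$ refer to $W^n$. For every $t$ that covers $s$, Lemma A.2(b) gives
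$$\Gamma_{ss}^V\le p_s^2G^V_{s,\{s,t\}}\ll\sum_{x:\,a_s>0}\frac{a_s^2}{a_s+a_t}\le p_s.\tag{A.12}$$
In particular $\Gamma^V_{ss}\ll p_s$.

Let $t=\mu^W(s)$. If $t\in\mathcal H$, then
$$S^W\ge\Gamma_{tt}^W\ge\tfrac1m\sum_{\hat y=t}a_t\ge p_s/m^2,$$
and we are done.

If $t\in\mathcal U$, then $t\neq s$, so $t$ covers $s$ by Lemma A.2(c). Moreover $P_s(a_s\le a_t)\ge1/m$. Changing one coordinate at a time, as in step (2) of the proof of Theorem 2.3, gives
$$P_s(a_s>a_t)\le mn\,P_s(a_t<a_s\le\kappa^{-2}a_t).$$
Consequently,
$$\sum_{a_s>0}\frac{a_s^2}{a_s+a_t}\lesssim\sum_{0<a_s\le\kappa^{-2}a_t}\frac{a_s^2}{a_t}\le m\Gamma_{ss}^W+\kappa^{-4}\sum_{\hat y\ne t}a_t\lesssim P^W+S^W .$$
The middle inequality splits the sum according to whether $\hat y=t$, and the last uses (A.11). With (A.12), this proves the second estimate in (A.10). $\square$

**Proof of Theorem 3.2(ii) for mutual information.** For either channel and fixed $s$, put $Z_t=a_t/a_s$ and $Z=\sum_{t\ne s}Z_t$. Let
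$$h_s=E_s\log(1+Z),\qquad h_{st}=E_s\log(1+Z_t).$$
The conditional entropy of $Y$ is $\sum_sp_sh_s$, and $\max_th_{st}\le h_s\le\sum_th_{st}$.

(1) *If neither of $s,t$ covers the other, then $h^W_{st}\ll h^V_{st}$.* Let $\omega(z)=p_sE_s\min(z,Z_t)$ be the overlap when $p_s$ is replaced by $zp_s$. Direct integration gives
$$p_sh_{st}\le\int_1^\infty\omega(z)z^{-2}dz\le3p_sh_{st}.$$
Let $z_1\in(1,\infty]$ be the value of $z$ at which $s$ begins to cover $t$. For $1\le z<z_1$, Lemma A.2(a) gives $\omega^W(z)\ll\omega^V(z)$.

If $z_1<\infty$, then $\omega^W(z_1)\ll p_t$ by continuity. For $z\ge z_1$,
$$\omega^W(z)\le\min\{p_t,\ \omega^W(z_1)z/z_1\}\le\big(p_t\,\omega^W(z_1)z/z_1\big)^{1/2},$$
while $\omega^V(z)\ge p_t/2$ by Lemma A.2(d). The integral over $z\geq z_1$ is therefore $\ll p_t/z_1$ for $W$, and at least $p_t/(2z_1)$ for $V$. This proves the claim.

(2) *Categories that are not covered.* We always have $h_{st}\le E_sZ_t\le p_t/p_s$. So if no category covers $s$, step (1) gives
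$$h_s^W\le\tfrac12h_s^V+\sum_{t\text{ covered by }s}p_t/p_s .\tag{A.13}$$
In particular $p_s(h_s^V-h_s^W)\ge-p(\mathcal H)$, where $\mathcal H$ is again the set of covered categories.

(3) *Covered categories.* Let $s\in\mathcal H$. Choose $t$ maximizing $w_{st}$, and put $z=2w_{st}/p_s\ge2$. When $p_s$ is replaced by $zp_s$, no category covers $s$. A covered category has smaller weight than the one covering it. So (A.13) shows that $\tilde h=E_s\log(1+Z/z)$ satisfies $\tilde h^W\le\frac12\tilde h^V+m$, and
$$h_s^W\le\log z+\tfrac12\tilde h^V+m .$$

Under $V_s^k$, the variable $\log(Z_t/z)$ has mean at least $\eta nd_0/2-\log2$ and standard deviation $O(\sqrt n)$. Hence $\tilde h^V\ge\eta nd_0/4$ and $E_s^V\log(1+z/Z)=O(\sqrt n)$. It follows that
$$h_s^V\ge E_s^V\log Z=\log z+\tilde h^V-O(\sqrt n).$$
Thus $h_s^V-h_s^W\ge\eta nd_0/8-O(\sqrt n)\ge m$ for large $n$.

Summing (2) and (3) gives $\sum_sp_s(h_s^V-h_s^W)\ge0$. $\square$

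**Proof of Theorem 4.1.** For positive channels, $D_\alpha$ is continuous on the compact set $K_\gamma$. So (iv) gives the hypothesis of Theorem 3.2(ii) with some $\rho>1$, and (ii) follows. Clearly (ii) implies (i).

To deduce (iii) from (ii), we use the catalyst of Duan, Feng, Li and Ying (2005). Let $U$ choose $i$ uniformly from $\{0,\dots,n-1\}$, and report $i$ together with an observation from $W^i\otimes V^{n-1-i}$. A telescoping sum gives
$$\Gamma^{W\otimes U}-\Gamma^{V\otimes U}=\tfrac1n(\Gamma^{W^n}-\Gamma^{V^n}).$$

It remains to deduce (iv) from either (i) or (iii). Since $\log(1+\chi^2)$ is additive, the hypothesis on $\chi^2$ passes to the pairs in (i) and (iii). It thus suffices to prove (iv) when $W\succeq_\Theta V$.

For $\xi=e_t$ in (A.4), $u\Delta(u)$ tends to $\chi^2(W_s\|W_t)-\chi^2(V_s\|V_t)\neq0$ as $u\to\infty$. So this difference is positive, and $\Delta$ is not identically zero. By (A.5) and the identity
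$$-\log Z=\int_0^\infty\Big(\frac1{1+uZ}-\frac1{1+u}\Big)\frac{du}u,$$
all inequalities with $\beta=e_t$ are strict. For general $\beta$ and $r=0$, use linearity. For $r>0$, the difference $E_s^WZ^{-r}-E_s^VZ^{-r}$ is continuous and nonnegative in $\xi$, and positive at the vertices. Its Dirichlet average is therefore positive, and (A.6) completes the proof. $\square$

**Proof of Theorem 4.2.** A finitely supported law is determined by its moments, and the law of the likelihood ratio determines a binary experiment up to equivalence. Hence $j_-$ and $j_+$ exist.

Let $Z=W_2^n/W_1^n$, and likewise for $V$. Put
$$J_i(u)=E_1\frac{(uZ)^{1-i}}{1+uZ}.$$
Then $W^n\succeq_\gamma V^n$ if and only if $\Delta=J_1^W-J_1^V$ is nonnegative on $(0,\infty)$. Since $J_i+J_{i-1}=u^{1-i}M(i)^n$,
$$\Delta=(-1)^{i-1}(J_i^W-J_i^V)\qquad(j_-\le i<j_+).\tag{A.14}$$
Thus $\Delta(u)=O(u^{1-j_-})$ at zero and $\Delta(u)=O(u^{1-j_+})$ at infinity. Euler's integral for $1<\lambda<2$ and analytic continuation give
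$$\int_0^\infty\Delta(u)u^{\lambda-2}du=\pi\,\frac{M_V(\lambda)^n-M_W(\lambda)^n}{\sin\pi\lambda}\qquad(j_-<\lambda<j_+).$$
Since $M_W\not\equiv M_V$, the function $\Delta$ is not identically zero. So (i) implies (iii). Clearly (ii) implies (i).

Assume (iii). Put $y=n^{-1}\log u$ and $F_W(\lambda)=\log M_W(\lambda)+(1-\lambda)y$, and likewise for $V$. By Lemma A.1, uniformly in $u$,
$$\log J_i=n\min_{[i,i+1]}F+O(\log n).$$
By (A.14), statement (ii) follows if the continuous function
$$g(y)=\max_{j_-\le i<j_+}(-1)^{i-1}\Big(\min_{[i,i+1]}F_W-\min_{[i,i+1]}F_V\Big)$$
has a positive lower bound.

Condition (iii) says that $(-1)^{i-1}(F_W-F_V)>0$ on $(i,i+1)$, and that the two graphs cross with different slopes at the integers inside $(j_-,j_+)$. The minimum $F^*$ of $\min(F_W,F_V)$ on $[j_-,j_+]$ cannot be attained at such a crossing. On a unit interval $[i,i+1]$ where it is attained, the larger function therefore exceeds $F^*$ everywhere. So $g(y)>0$ for each $y$.

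For large $|y|$, both functions are monotone on $[j_-,j_+]$. Then $g(y)$ is at least the value of $|\log(M_W/M_V)|$ at $j_-$ or at $j_+$. Hence $\inf g>0$. $\square$

**Proof of Theorem 5.1.** The "if" part follows from Theorem 3.2(i). For the converse we follow the argument of Mu et al. (2021) for Blackwell's order.

Let $f_W$ be the continuous function $\alpha\mapsto D_\alpha(W)$ on $K_*$. Fix a positive channel $U$ with distinct rows, so that $\min f_U>0$. If $f_W\ge f_V$, then $jf_W+f_U>jf_V$ for every $j$. By Theorem 3.2(ii), $(W^j\otimes U)^n\succeq_*V^{jn}$ for large $n$. Hence $j\Phi(W)+\Phi(U)\ge j\Phi(V)$, and letting $j\to\infty$ gives $\Phi(W)\ge\Phi(V)$.

It follows that
$$(f_W-f_V)/j\ \longmapsto\ (\Phi(W)-\Phi(V))/j$$
is a well-defined positive $\mathbb Q$-linear functional on the rational span of the functions $f_W$. That span contains the strictly positive function $f_U$. So the functional is bounded, and it extends to a positive linear functional on the closure of the span. By Krein's extension theorem it extends positively to $C(K_*)$. The Riesz representation theorem gives $\nu$. $\square$
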